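# Sharp rate and statistical efficiency of hybrid steepest descent with subgradient projections under a constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a strongly monotone Lipschitz variational inequality in a Hilbert space, over a set defined by finitely many smooth convex inequalities that satisfy the Slater and constant rank conditions. For slowly decreasing step sizes $\alpha_n$, we prove that the hybrid steepest descent method with one relaxed subgradient projection per step has error $O(\alpha_n)$. The usual estimate is $O(\sqrt{\alpha_n})$.

We then suppose that the operator is observed through $N$ independent samples with finite fourth moments. A variance-reduced form of the method is within $o_P(N^{-1/2})$ of the exact solution of the empirical problem, provided that problem is uniformly strongly monotone with probability tending to one. Strict complementarity is not needed. Under linear independence, strict complementarity and additional smoothness, plain averaging attains the optimal asymptotic covariance. For general quasinonexpansive mappings with a linear error bound these conclusions can fail. For bounded fixed point sets, we recover the agreement with the empirical solution by letting the number of mappings per sample grow arbitrarily slowly.

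**MSC:** 47H09; 47J20; 62L20; 90C15

**Keywords:** hybrid steepest descent method; subgradient projection; quasinonexpansive mapping; stochastic approximation; asymptotic efficiency

## 1 Introduction

Let $F$ be a closed convex subset of a Hilbert space, $A$ a strongly monotone Lipschitz mapping, and $w$ the solution of the variational inequality for $A$ over $F$. We study the accuracy of the iteration

$$x_{n+1}=S_nx_n-\alpha_nAS_nx_n, \tag{1.1}$$

where each $S_n$ is a quasinonexpansive mapping that fixes $F$. Aoyama and Kohsaka [1] deduced strong convergence of (1.1) from a theorem on viscosity approximation. Their concrete example is a sequence of relaxed subgradient projections, which have a closed form even when the metric projection onto $F$ is expensive. We ask how much accuracy is lost by using them.

Suppose that $F$ is given by finitely many smooth convex inequalities satisfying the Slater and constant rank conditions. In Section 3, we show that the error of (1.1) is $O(\alpha_n)$ for slowly decreasing step sizes. This order is exact when $Aw\ne0$.

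In Section 4, $A$ is known only through $N$ samples with finite fourth moments, and a ball containing $w$ in its interior is given. Our main result (Theorem 4.3) shows that nothing is lost to first order. A method that stores a fixed number of vectors agrees, up to $o_P(N^{-1/2})$, with the exact solution of the empirical problem, provided the latter is uniformly strongly monotone with probability tending to one. The method evaluates each sample at three points, and $N^{1/2+\epsilon}$ subgradient projections suffice for any $\epsilon>0$. Degenerate problems with non-Gaussian limits are included. Theorem 4.4 treats the averaged iteration without variance reduction, for smooth nondegenerate problems. Section 5 deals with general quasinonexpansive mappings and gives two counterexamples.

The iteration (1.1) is a case of Moudafi's viscosity method [2]. For its use with subgradient projections, see Fukushima [3], Yamada and Ogura [4], and Gibali, Reich and Zalas [5]. Stochastic methods with feasibility steps were studied by Nedić [6], Wang and Bertsekas [7], and Nedić and Necoara [8]. Barros et al. [9] recently obtained rates for Halpern's iteration under error bounds. Under a linear error bound, the usual estimate of the squared distance gives an error of order $\sqrt{\alpha_n}$. This is at best the size of the sampling error, so it cannot identify a limit law.

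The limit law of the empirical solution is classical; see King and Rockafellar [10]. Polyak and Juditsky [11] attained it by averaging in the unconstrained case. For nondegenerate constrained problems in finite dimensions, Duchi and Ruan [12] and Davis, Drusvyatskiy and Jiang [13] proved that this law is locally asymptotically minimax. The closest result to ours is in [13], where averaged projected stochastic approximation attains it using exact projections, an active manifold and strict complementarity. Du et al. [14] attain it by sequential quadratic programming with exactly solved subproblems. Khamaru [15] obtains instance-dependent bounds, up to a logarithmic factor, by variance reduction with exact projections. To our knowledge, efficiency has not previously been proved for a method that projects onto one linearized constraint at a time.

Our main tool is a nearly Euclidean norm that does not register the oscillation of the iterates across the boundary. It adapts constructions of Dupuis and Ishii [16] and Krejčí [17] for reflection in polyhedra. Our estimator of $A$ combines the recursion of Li et al. [18] with the control variate of Johnson and Zhang [19]. The proof of Theorem 4.4 uses the summation argument of [11] and a change of variable in the spirit of [13].

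## 2 Preliminaries

Let $H$ be a real Hilbert space, and let $A:H\to H$ be $\kappa$-strongly monotone and $\eta$-Lipschitz. For a nonempty closed convex set $F$ and $y\in H$, let $z(y)$ be the unique $z\in F$ such that

$$\langle Az+y,x-z\rangle\ge0\quad\text{for all }x\in F.$$

Put $w=z(0)$. For all $x,y,y'\in H$,

$$\|z(y)-z(y')\|\le\|y-y'\|/\kappa,\qquad \langle Az(y)+y,x-z(y)\rangle\ge-\|Az(y)+y\|\,d(x,F). \tag{2.1}$$

We write $C$ for a closed ball whose interior contains $w$, and $P_C$ for the metric projection onto it. Unless it is fixed in a statement, $K$ denotes a deterministic constant that may change from line to line.

We say that *condition* (G) holds if $F=\{x:g(x)\le0\}$, where $g=\max\{g_1,\dots,g_m\}$ and:

- each $g_i:H\to\mathbb R$ is convex and differentiable, with gradient Lipschitz on bounded sets;
- $g(\hat x)<0$ for some $\hat x$;
- with $I_0=\{i:g_i(w)=0\}$, the rank of $\{\nabla g_i(x):i\in J\}$ is constant near $w$ for every $J\subset I_0$.

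The last item is Janin's constant rank condition [20]. It holds if the active constraints are affine, or if their gradients at $w$ are linearly independent. Moving $\hat x$ towards $w$, we may assume $\hat x\in C$. By the Slater condition, each $z=z(y)$ has multipliers $\lambda_j\ge0$ with

$$Az+y+\sum_j\lambda_j\nabla g_j(z)=0,\qquad\lambda_jg_j(z)=0. \tag{2.2}$$

Put $P_ix=x-g_i(x)\nabla g_i(x)/\|\nabla g_i(x)\|^2$ if $g_i(x)>0$, and $P_ix=x$ otherwise. In Sections 3 and 4,

$$S_n=\beta_nI+(1-\beta_n)P_{i_n},\qquad|\beta_n|\le\beta<1.$$

With $\sigma=(1-\beta)/2$, inequality (4.5) of [1] gives

$$\|S_nx-z\|^2\le\|x-z\|^2-\sigma\|S_nx-x\|^2\qquad(x\in H,\ z\in F). \tag{2.3}$$

The indices $i_n$ may depend on the iterates. We call them *admissible* if, for some fixed $p$, every block of $p$ consecutive steps either uses all indices or contains a step $k$ with $g_{i_k}(x_k)=g(x_k)$. Cyclic and reshuffled orders are admissible. So is the choice of a most violated constraint, which gives the mappings of [1, Example 4.5].

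A finite family $\{a_i\}$ in $H$ is *$c$-separated* if, for each $i$ and each subspace $V$ spanned by a subfamily, either $a_i\in V$ or $d(a_i,V)\ge c\|a_i\|$.

**Lemma 2.1** *Under* (G), *there are $c,s\in(0,1)$ such that, for all $z$ near $w$, the family $\{\nabla g_i(z):i\in I_0\}$ is $c$-separated and its members have norm at least $s$.*

*Proof* The active gradients at $w$ are nonzero by the Slater condition, which gives $s$. Fix $J\subset I_0$ and $i\in I_0$. If adding $\nabla g_i(w)$ does not increase the rank of the family indexed by $J$, the same holds near $w$. Otherwise, select a basis from that family at $w$. It remains a basis near $w$, so the distance from $\nabla g_i(z)$ to its span is continuous and positive there. There are only finitely many pairs $(J,i)$. □

**Lemma 2.2** *Let $c,\epsilon\in(0,1)$ and $m\in\mathbb N$. There is $\delta\in(0,\epsilon)$ with the following property. For every $c$-separated family $\{a_i\}$ of at most $m$ vectors, there is a norm $|\cdot|$ with $\|x\|\le|x|\le(1+\epsilon)\|x\|$ such that each $e\ne0$ has a vector $q$ satisfying:*

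(a) *$\langle q,e\rangle=|e|$, $\langle q,x\rangle\le|x|$ for all $x$, and $\bigl\|q-e/\|e\|\bigr\|\le\epsilon$;*

(b) *for either sign, $\pm\langle q,a_i\rangle>0$ implies $\pm\langle e,a_i\rangle\ge\delta\|a_i\|\|e\|$.*

*Proof* Put $t_0=0$, $t_j=(\epsilon/2)(c/4)^{m-j}$ for $1\le j\le m$, and $\delta=ct_1/4$. Define

$$|x|=\max_V\frac{d(x,V)}{\sqrt{1-t_{\dim V}^2}},$$

where $V$ runs over the spans of subfamilies, including $\{0\}$. This is a norm with the stated bounds.

We may assume $\|e\|=1$. Let $V$ attain the maximum for $e$, and put

$$j=\dim V,\qquad f=P_{V^\perp}e,\qquad q=\frac{f}{\|f\|\sqrt{1-t_j^2}}.$$

Comparison with $\{0\}$ gives $\|f\|^2\ge1-t_j^2$. Hence $\|e-f\|\le t_j$ and $\|q-f\|\le t_j^2/\sqrt{1-t_j^2}\le t_j$, and (a) follows.

Suppose that $\langle q,a_i\rangle\neq0$. Then $a_i\notin V$. Let $b$ be the unit vector in the direction of $P_{V^\perp}a_i$. Comparison with $V+\mathbb Ra_i$ gives

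$$\frac{\|f\|^2-\langle f,b\rangle^2}{1-t_{j+1}^2}\le\frac{\|f\|^2}{1-t_j^2},$$

so $\langle f,b\rangle^2\ge t_{j+1}^2-t_j^2\ge t_{j+1}^2/4$. Thus $|\langle f,a_i\rangle|\ge ct_{j+1}\|a_i\|/2$, whereas $|\langle e-f,a_i\rangle|\le ct_{j+1}\|a_i\|/4$. This proves (b). □

The next lemma is standard and follows by induction.

**Lemma 2.3** *Let $b>0$, $\tau_n\to0$ and $n\tau_n\to\infty$. If $t_n\ge0$ and $t_{n+1}\le(1-\tau_n)t_n+O(\tau_nn^{-b})$, then $t_n=O(n^{-b})$.*

For a random vector $X$, write $\|X\|_s=(\mathbb E\|X\|^s)^{1/s}$. We use Doob's maximal inequality, and Burkholder's inequality for martingale differences $D_k$ in a Hilbert space:

$$\Bigl\|\sum_kD_k\Bigr\|_s^2\le K\sum_k\|D_k\|_s^2\qquad(s=2,4). \tag{2.4}$$

## 3 Rate of convergence of a hybrid steepest descent process

The goal of this section is the following theorem.

**Theorem 3.1** *Assume* (G), *and let the indices be admissible. Let $\alpha_n>0$ decrease to $0$, with $\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<\kappa$. Then every sequence generated by* (1.1) *satisfies $\|x_n-w\|=O(\alpha_n)$. If $Aw\ne0$, the error is not $o(\alpha_n)$.*

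In particular, $\alpha_n=a/n$ with $a\kappa>1$ gives the error $O(1/n)$.

We prove two lemmas for the more general process

$$x_1\in C,\qquad u_n=S_nx_n,\qquad x_{n+1}=P_C(u_n-\alpha_nv_n), \tag{3.1}$$

where $\alpha_n>0$ and $v_n\in H$ are arbitrary. Condition (G) and admissibility remain in force. Put $d_n=d(x_n,F\cap C)$ and write $u_n=x_n-\mu_n\nabla g_{i_n}(x_n)$, where $\mu_n\ge0$ and $\mu_n=0$ unless $g_{i_n}(x_n)>0$. By (2.3), $\{u_n\}$ is bounded.

**Lemma 3.2** *The numbers $g(x_n)$, $\mu_n$ and $\|u_n-x_n\|$ are at most $Kd_n$. Moreover, there is $\theta\in(0,1)$ such that*

$$d_n\le K\Bigl(\theta^n+\sum_{k<n}\theta^{n-k}\alpha_k\|v_k\|\Bigr). \tag{3.2}$$

*In particular, if $\alpha_n/\alpha_{n+1}\to1$, then $\limsup_nd_n/\alpha_n\le K\limsup_n\|v_n\|$. The constant rank condition is not needed here.*

*Proof* Let $G$ bound the norms of the gradients on $C$, and put $t_n=\|u_n-x_n\|$. We have $g(x_n)\le Gd_n$, and (2.3) gives $\sigma t_n^2\le d_n^2$. If $x\in C$ and $g_i(x)>0$, then $\langle\nabla g_i(x),x-\hat x\rangle\ge-g(\hat x)$, so $\|\nabla g_i(x)\|$ is bounded away from zero. This proves the first assertion. We also have

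$$d_{n+1}\le\sqrt{d_n^2-\sigma t_n^2}+\alpha_n\|v_n\|,\qquad\|x_{n+1}-x_n\|\le t_n+\alpha_n\|v_n\|. \tag{3.3}$$

Convexity of $g$ on the segment $[x,\hat x]$ gives

$$d(x,F\cap C)\le\frac{\operatorname{diam}C}{-g(\hat x)}\max\{g(x),0\}\qquad(x\in C). \tag{3.4}$$

For the block $n\le k<n+p$, put $t=\max_kt_k$ and $E=\sum_k\alpha_k\|v_k\|$. By admissibility, some $k$ in the block satisfies $g(x_n)\le g_{i_k}(x_k)+G\|x_k-x_n\|$. Since $g_{i_k}(x_k)\le Gt_k/(1-\beta)$, (3.3) and (3.4) give $d_n\le K_0(t+E)$ for a constant $K_0\ge1$.

Put $R=d_n+E$. By (3.3), $d_{n+p}\le\sqrt{R^2-\sigma t^2}+E$. If $E\le d_n/(2K_0)$, then $t\ge R/(4K_0)$. Otherwise $d_{n+p}\le R\le(2K_0+1)E$. In both cases,

$$d_{n+p}\le\theta^pd_n+(2K_0+1)E,\qquad\text{where }\theta^p=\sqrt{1-\sigma/(16K_0^2)}.$$

Iteration gives (3.2). The bracket $b_n$ in (3.2) satisfies $b_{n+1}=\theta(b_n+\alpha_n\|v_n\|)$. Dividing by $\alpha_{n+1}$ gives the last assertion. □

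The next lemma is the central estimate. Outside a layer of width $O(\alpha_n)$, the unperturbed process contracts with no additive error. Perturbations enter only through their partial sums.

**Lemma 3.3** *Let $K>0$ and $0<\kappa'<\kappa$. There are $\rho,K'>0$ and, for each $y$ with $\|y\|\le\rho$, a norm $|\cdot|_y$ with $\|\cdot\|\le|\cdot|_y\le2\|\cdot\|$, such that the following holds. Suppose that a step of* (3.1) *satisfies*

$$\|x_n-w\|\le\rho,\quad\|x_{n+1}-w\|\le\rho,\quad\|v_n\|\le K,\quad d_n\le K\alpha_n. \tag{3.5}$$

*If $M,M'\in H$ and $M'-M=\alpha_n(v_n-Au_n-y)$, then*

$$|x_{n+1}-z(y)+M'|_y\le\max\Bigl\{\frac{|x_n-z(y)+M|_y}{1+\kappa'\alpha_n},\ K'(\alpha_n+\|M'\|)\Bigr\}.$$

*Proof* By Lemma 3.2 and (3.3), there is $K_1$ such that $g(x_n)$, $\mu_n$, $\|u_n-x_n\|$ and $\|x_{n+1}-x_n\|$ are at most $K_1\alpha_n$. Let $\ell$ be a Lipschitz constant of the gradients on $C$. Choose $\epsilon\in(0,1)$ with

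$$\kappa(1-\epsilon)^2-4\epsilon(\eta+K_1\ell)\ge(1+\epsilon)\kappa'. \tag{3.6}$$

Take $c,s$ from Lemma 2.1 and $\delta$ from Lemma 2.2. Choose $\rho_1>0$ with $\ell\rho_1<\delta s/2$ so small that the closed ball about $w$ of radius $\rho_1$ lies in the interior of $C$, Lemma 2.1 applies on it, and $g_i<0$ on it for $i\notin I_0$. Put $\rho=\rho_1/(1+1/\kappa)$.

Let $z=z(y)$. Then $\|z-w\|\le\rho_1$ and $\|x_n-z\|\le\rho_1$. Let $|\cdot|_y$ be the norm of Lemma 2.2 for the vectors $a_j=\nabla g_j(z)$, $j\in I_0$. Put $e=x_n-z+M$, $e'=x_{n+1}-z+M'$ and $i=i_n$. Since $x_{n+1}$ is interior to $C$, the projection $P_C$ is inactive. Thus (2.2) gives

$$e'-e=-\mu_n\nabla g_i(x_n)-\alpha_n(Au_n-Az)+\alpha_n\sum_{j\in I_0}\lambda_ja_j. \tag{3.7}$$

We may assume $|e'|_y>K'(\alpha_n+\|M'\|)$. Each of the vectors $r=x_n-z$ and $r=u_n-z$ is within $2K_1\alpha_n+\|M'\|$ of $e'$. Hence, if $K'$ is large enough in terms of $K_1$, $\delta$ and $s$,

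$$\|r-e'\|\le\tfrac12\delta\|e'\|,\qquad K_1\alpha_n<\tfrac12\delta s\|e'\|. \tag{3.8}$$

Let $q$ be the vector that Lemma 2.2 assigns to $e'$.

We first show that $\lambda_j\langle q,a_j\rangle\le0$. Otherwise $g_j(z)=0$ and $\langle e',a_j\rangle\ge\delta\|a_j\|\|e'\|$. Convexity and (3.8) then give

$$g_j(x_n)\ge\langle a_j,x_n-z\rangle\ge\tfrac12\delta s\|e'\|>K_1\alpha_n,$$

which contradicts $g(x_n)\le K_1\alpha_n$.

Next suppose that $\mu_n>0$, so that $g_i(x_n)>0$ and $i\in I_0$. Then $\langle q,a_i\rangle\ge0$. Otherwise Lemma 2.2(b) and (3.8) would give

$$g_i(x_n)\le g_i(z)+\langle a_i,x_n-z\rangle+\tfrac12\ell\|x_n-z\|^2\le(-\tfrac12\delta s+\ell\rho_1)\|e'\|<0.$$

Finally, both vectors $r$ satisfy $(1-\epsilon)\|e'\|\le\|r\|\le2\|e'\|$ and $\bigl\|q-r/\|e'\|\bigr\|\le2\epsilon$. Monotonicity of $\nabla g_i$ and strong monotonicity of $A$ therefore give

$$\langle q,\nabla g_i(x_n)-\nabla g_i(z)\rangle\ge-4\epsilon\ell\|e'\|,\qquad\langle q,Au_n-Az\rangle\ge\bigl(\kappa(1-\epsilon)^2-4\epsilon\eta\bigr)\|e'\|.$$

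Inserting these estimates in (3.7) and using (3.6), we obtain

$$|e'|_y-|e|_y\le\langle q,e'-e\rangle\le-(1+\epsilon)\kappa'\alpha_n\|e'\|\le-\kappa'\alpha_n|e'|_y.\qquad\square$$

*Proof of Theorem 3.1* The assumptions imply $\sum_n\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\to1$. For large $n$, the mapping $I-\alpha_nA$ is $(1-\kappa\alpha_n/2)$-Lipschitz, so

$$\|x_{n+1}-w\|\le(1-\kappa\alpha_n/2)\|x_n-w\|+\alpha_n\|Aw\|.$$

Thus $\{x_n\}$ is bounded. For a sufficiently large ball $C$, it satisfies (3.1) with $v_n=Au_n$, and Lemma 3.2 gives $d_n=O(\alpha_n)$. By (2.1) and (2.3),

$$\langle Au_n,u_n-w\rangle\ge\kappa\|u_n-w\|^2-\|Aw\|d_n. \tag{3.9}$$

Hence $\|x_{n+1}-w\|^2\le(1-2\kappa\alpha_n)\|x_n-w\|^2+O(\alpha_n^2)$, and $x_n\to w$.

Choose $\kappa'\in(0,\kappa)$ with $\alpha_n/\alpha_{n+1}\le1+\kappa'\alpha_n$ for large $n$. Lemma 3.3, with $y=M=M'=0$, gives

$$\frac{|x_{n+1}-w|_0}{\alpha_{n+1}}\le\max\Bigl\{\frac{|x_n-w|_0}{\alpha_n},\,2K'\Bigr\}$$

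for large $n$. This proves the upper bound. The last assertion follows from $\alpha_n\|Au_n\|=\|x_{n+1}-u_n\|\le\|x_{n+1}-w\|+\|x_n-w\|$. □

## 4 Application to a stochastic variational inequality problem

From now on, $H$ is separable.

**Problem 4.1** Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed. Let $A(x,\xi)$ be jointly measurable and $\Lambda(\xi)$-Lipschitz in $x$, with

$$\mathbb EA(x,\xi)=Ax,\qquad\mathbb E\Lambda(\xi)^4<\infty,\qquad\mathbb E\|A(w,\xi)\|^4<\infty.$$

Estimate $w$ from the samples.

Put

$$\hat A_N=\frac1N\sum_{j\le N}A(\cdot,\xi_j),\qquad\omega_N=\hat A_Nw-Aw,\qquad z_N=z(\omega_N).$$

We compare the iterates with $z_N$. The next proposition explains why. It is essentially classical (cf. [10]), and we include a proof for our setting.

**Proposition 4.2** (i) *Let $F$ be any nonempty closed convex set. Suppose that, for some $\kappa_0>0$, the mapping $\hat A_N$ is $\kappa_0$-strongly monotone with probability tending to one. Then the solution $\hat w_N$ of the variational inequality for $\hat A_N$ over $F$ satisfies $\hat w_N-z_N=O_P(N^{-3/4})$.*

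(ii) *Assume* (G). *Suppose that the vectors $a_i=\nabla g_i(w)$, $i\in I_0$, are linearly independent, and that $A$ and $\nabla g_i$, $i\in I_0$, are Fréchet differentiable at $w$. Let $\lambda_i$ be the multipliers at $w$, and put*

$$Q_i=\nabla^2g_i(w),\qquad L=A'(w)+\sum_{i\in I_0}\lambda_iQ_i,$$

$$\Gamma=\{x:\langle a_i,x\rangle\le0\text{ and }\lambda_i\langle a_i,x\rangle=0\text{ for all }i\in I_0\}.$$

*Let $\Phi(y)$ solve the variational inequality for $x\mapsto Lx+y$ over $\Gamma$. Then $\sqrt N(z_N-w)$ converges in distribution to $\Phi(Z)$, where $Z$ is centered Gaussian with the covariance $\Sigma$ of $A(w,\xi)$.*

*Proof* (i) Put $D_j(x)=A(x,\xi_j)-Ax-A(w,\xi_j)+Aw$. On the event in the hypothesis, adding the two variational inequalities gives

$$\kappa_0\|\hat w_N-z_N\|\le\frac1N\Bigl\|\sum_{j\le N}D_j(z_N)\Bigr\|.$$

Divide the indices into $O(\sqrt N)$ blocks of size $O(\sqrt N)$. For a block $J$, define $z^J$ like $z_N$, but delete the terms with $j\in J$ from $\omega_N=N^{-1}\sum_j(A(w,\xi_j)-Aw)$. By (2.1), $\|z^J-z_N\|_2=O(N^{-3/4})$ and $\|z^J-w\|_2=O(N^{-1/2})$. Independence gives $\|\sum_{j\in J}D_j(z^J)\|_2=O(N^{-1/4})$. The Cauchy–Schwarz inequality gives $\mathbb E\|D_j(z_N)-D_j(z^J)\|=O(N^{-3/4})$. So the whole sum has expected norm $O(N^{1/4})$.

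(ii) Let $t\downarrow0$ and $y_t\to y$. By (2.1), $s_t=(z(ty_t)-w)/t$ is bounded. Let $\lambda^t$ be the multipliers at $z(ty_t)$, and put $\nu^t=(\lambda^t-\lambda)/t$. Subtracting the two equations (2.2) gives

$$Ls_t+y_t+\sum_{i\in I_0}\nu_i^t\nabla g_i(z(ty_t))\to0.$$

By linear independence, $\nu^t$ is bounded. The operator $L$ is strongly monotone and hence invertible. So, along any subsequence with $\nu^t\to\nu$, the vectors $s_t$ converge to some $s$ with $Ls+y+\sum_i\nu_ia_i=0$.

Feasibility gives $\langle a_i,s\rangle\le0$, and complementarity gives equality if $\lambda_i>0$ or $\nu_i>0$. Also $\nu_i\ge0$ if $\lambda_i=0$. Thus $s=\Phi(y)$, and hence $s_t\to\Phi(y)$. The central limit theorem and the extended continuous mapping theorem finish the proof. □

If $\lambda_i>0$ for all $i\in I_0$ (*strict complementarity*), then $\Gamma$ is a subspace and $\Phi=-(P_\Gamma L|_\Gamma)^{-1}P_\Gamma$. The limit is then Gaussian with covariance $\Phi\Sigma\Phi^*$. In finite dimensions, this is the covariance in the local minimax lower bounds of [12, 13].

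We now specify the process. Let

$$\alpha_n=\alpha_1n^{-\gamma},\qquad N_n=\lfloor n^r\rfloor,\qquad\tfrac12<\gamma<1,\qquad1\le r<2\gamma.$$

Let $A_n$ be the mean of $A(\cdot,\xi_j)$ over the batch $N_{n-1}<j\le N_n$. Let $\mathcal F_n$ be generated by the first $n$ batches and by any auxiliary randomness independent of the samples. We require $x_1$ to be deterministic and $i_n,\beta_n$ to be $\mathcal F_{n-1}$-measurable. Put $\bar u_0=x_1$, $\bar u_n=(u_1+\dots+u_n)/n$, $c_1=0$, and

$$v_n=A_nu_n+c_n,\qquad b_n=A_n\bar u_n+\frac{N_{n-1}}{N_n}c_n,\qquad c_{n+1}=b_n-A_{n+1}\bar u_n. \tag{4.1}$$

Each sample is evaluated at three points and then discarded.

**Theorem 4.3** *In Problem* 4.1, *assume* (G), *and let the indices be admissible. Then the process* (3.1), (4.1) *satisfies*

$$x_{n+1}-z_{N_n}=O_P\bigl(n^{-\gamma}+n^{-(1+r-\gamma)/2}\bigr)=o_P(N_n^{-1/2}).$$

*Consequently, under the assumption of Proposition* 4.2(i), *$\sqrt{N_n}(x_{n+1}-\hat w_{N_n})\to0$ in probability. Under the assumptions of Proposition* 4.2(ii), *$\sqrt{N_n}(x_{n+1}-w)$ converges in distribution to $\Phi(Z)$.*

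For $r=1$ and $\gamma=2/3$, each step uses one sample and one subgradient projection, and the remainder is $O_P(n^{-2/3})$. Taking $r$ close to $2$ reduces the number of subgradient projections for $N$ samples to $N^{1/2+\epsilon}$.

For smooth nondegenerate problems, the correction $c_n$ can be replaced by averaging.

**Theorem 4.4** *Assume the hypotheses of Proposition* 4.2(ii) *and strict complementarity. Suppose also that the first-order expansions of $A$ and $\nabla g_i$, $i\in I_0$, at $w$ have remainders $O(\|x-w\|^2)$. Let $\{x_n\}$ be generated by* (3.1) *with admissible indices, $r=1$ and $v_n=A(u_n,\xi_n)$. Then*

$$\frac1n\sum_{k\le n}x_k=w+\Phi(\omega_n)+o_P(n^{-1/2}).$$

*In particular, the averages are asymptotically normal with covariance $\Phi\Sigma\Phi^*$.*

Put $\varepsilon_n=A_n-A$. In both theorems, for $n\ge2$,

$$v_n=Au_n+h_{n-1}+\zeta_n,\qquad\mathbb E(\zeta_n\mid\mathcal F_{n-1})=0.$$

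For (4.1), $h_n=b_n-A\bar u_n$ and $\zeta_n=\varepsilon_n(u_n)-\varepsilon_n(\bar u_{n-1})$. In Theorem 4.4, $h_n=0$ and $\zeta_n=\varepsilon_n(u_n)$.

**Lemma 4.5** *For both processes, $x_n\to w$ almost surely, and*

$$\|v_n\|_4=O(1),\qquad\|d_n\|_4=O(\alpha_n),\qquad\|x_n-w\|_4=O(\sqrt{\alpha_n}).$$

*For* (4.1), *we also have $\|\zeta_n\|_4=O(\sqrt{\alpha_n})$, $\|h_n-\omega_{N_n}\|_4=O(\alpha_n)$, and $v_n\to Aw$ almost surely. The constant rank condition is not needed here.*

*Proof* The batch size $l_n=N_n-N_{n-1}$ lies between two positive multiples of $n^{r-1}$. For $\mathcal F_{n-1}$-measurable $x,x'$ in a fixed bounded set, (2.4) gives

$$\mathbb E\bigl(\|\varepsilon_n(x)\|^4\mid\mathcal F_{n-1}\bigr)\le\frac K{l_n^2},\qquad\mathbb E\bigl(\|\varepsilon_n(x)-\varepsilon_n(x')\|^4\mid\mathcal F_{n-1}\bigr)\le\frac{K\|x-x'\|^4}{l_n^2}. \tag{4.2}$$

For (4.1), direct substitution shows that $N_n(h_n-\omega_{N_n})$ is a martingale starting from zero, with increments

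$$l_n\bigl(\varepsilon_n(\bar u_n)-\varepsilon_n(w)\bigr)+N_{n-1}\bigl(\varepsilon_n(\bar u_n)-\varepsilon_n(\bar u_{n-1})\bigr).$$

Since $\bar u_n-\bar u_{n-1}=(u_n-\bar u_{n-1})/n$ and $N_{n-1}/n\le Kl_n$, we obtain

$$\|h_n-\omega_{N_n}\|_s^2\le\frac K{N_n^2}\sum_{k\le n}l_k\bigl(\|u_k-w\|_s+\|\bar u_{k-1}-w\|_s\bigr)^2\qquad(s=2,4). \tag{4.3}$$

As $\{u_n\}$ is bounded, $\|h_n\|_4=O(n^{-1/2})$. Thus $\|v_n\|_4=O(1)$ for both processes, and (3.2) gives $\|d_n\|_4=O(\alpha_n)$.

Put $X_n=\|x_n-w\|^2$. By (3.9) and Young's inequality, for large $n$,

$$X_{n+1}\le(1-\kappa\alpha_n)X_n-2\alpha_n\langle\zeta_n,u_n-w\rangle+R_n,$$

where $R_n=2\alpha_n\|Aw\|d_n+\alpha_n\|h_{n-1}\|^2/\kappa+\alpha_n^2\|v_n\|^2$ satisfies $\|R_n\|_2=O(\alpha_n^2)$. The first two terms on the right are orthogonal in $L^2$, and the second has second moment at most $K\alpha_n^2\|X_n\|_2$. Therefore

$$\|X_{n+1}\|_2\le(1-\kappa\alpha_n)\|X_n\|_2+K\alpha_n^2.$$

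Lemma 2.3 gives $\|x_n-w\|_4=O(\sqrt{\alpha_n})$, and the same bound follows for $u_n$ and $\bar u_n$.

For (4.1), inequalities (4.2) and (4.3) now give $\|\zeta_n\|_4=O(\sqrt{\alpha_n})$ and $\|h_n-\omega_{N_n}\|_4^2=O(\alpha_n/N_n)=O(\alpha_n^2)$. Hence $\|v_n-Aw\|_4=O(\sqrt{\alpha_n})$. The almost sure statements follow from $\sum_n\alpha_n^2<\infty$. □

*Proof of Theorem 4.3* By Lemmas 4.5 and 3.2, there is a deterministic $K$ such that, almost surely, $\|v_k\|\le K$ and $d_k\le K\alpha_k$ for all large $k$. Apply Lemma 3.3 with this $K$ and $\kappa'=\kappa/2$.

Fix a large $n$, and put $y=\omega_{N_n}$ and $z=z_{N_n}$. Let $\Omega_n$ be the event that $\|y\|\le\rho$ and (3.5) holds at every step $k\ge n/2$. Then $\mathbb P(\Omega_n)\to1$. Lemma 3.3 holds path by path, so it does not matter that $y$ depends on later samples.

Put $W=\lceil T/\alpha_n\rceil$, where the constant $T$ is chosen so that $(1+\kappa'\alpha_n)^W\ge4$ for large $n$. Put $n_j=n+1-jW$ for $0\le j\le J$, where $J=\lfloor n/(2W)\rfloor$. For $j<J$ and $n_{j+1}\le k\le n_j$, let

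$$M_{j,k}=\sum_{i=n_{j+1}}^{k-1}\alpha_i(v_i-Au_i-y),\qquad M_j^*=\max_k\|M_{j,k}\|.$$

All these step sizes lie in $[\alpha_n,2\alpha_n]$. On $\Omega_n$, repeated use of Lemma 3.3 gives

$$\|x_{n_j}-z\|\le\tfrac12\|x_{n_{j+1}}-z\|+(K'+1)(2\alpha_n+M_j^*).$$

Consequently, on $\Omega_n$,

$$\|x_{n+1}-z\|\le K\Bigl(2^{-J}+\alpha_n+\sum_{j<J}2^{-j}M_j^*\Bigr). \tag{4.4}$$

To estimate $M_j^*$, write

$$v_i-Au_i-y=\zeta_i+(h_{i-1}-\omega_{N_{i-1}})+(\omega_{N_{i-1}}-\omega_{N_n}).$$

By Doob's inequality and Lemma 4.5, the first term contributes $O(\sqrt{W\alpha_n^3})=O(\alpha_n)$ to $\mathbb EM_j^*$. The second contributes $O(W\alpha_n^2)=O(\alpha_n)$. For the third, we have

$$\mathbb E\|\omega_{N_{i-1}}-\omega_{N_n}\|^2=\Bigl(\frac1{N_{i-1}}-\frac1{N_n}\Bigr)\operatorname{tr}\Sigma\le\frac{K(j+1)W}{nN_n}.$$

Thus $\mathbb EM_j^*\le K\alpha_n+K\sqrt{(j+1)/(n\alpha_nN_n)}$. Since $J$ has order $n^{1-\gamma}$, the right side of (4.4) has mean $O\bigl(\alpha_n+(n\alpha_nN_n)^{-1/2}\bigr)$. This is the stated bound. It is $o(N_n^{-1/2})$ because $r<2\gamma$ and $\gamma<1$. □

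*Proof of Theorem 4.4* Put $e_n=x_n-w$, $\Delta_n=x_{n+1}-x_n$, $P=P_\Gamma$ and $R=I-P$. By Lemma 4.5 and (3.3), $\|\Delta_n\|_4=O(\alpha_n)$.

Call a sequence $Y_n$ *negligible* if $n^{-1/2}\sum_{k\le n}Y_k\to0$ in probability. This holds if $\mathbb E\|Y_n\|=O(\alpha_n)$, if the $Y_n$ are martingale differences with $\|Y_n\|_2\to0$, or if almost surely $Y_n=0$ for large $n$.

We first control $Re_n$. We have $Aw=-\sum_{i\in I_0}\lambda_ia_i$ with all $\lambda_i>0$, and $\langle a_i,x-w\rangle\le\|a_i\|d(x,F)$. Hence, for some $c>0$,

$$\langle Aw,x-w\rangle\ge c\|R(x-w)\|-Kd(x,F).$$

Using this at $x=u_n$, we get

$$\mathbb E\|e_{n+1}\|^2\le\mathbb E\|e_n\|^2-2c\alpha_n\mathbb E\|Re_n\|+K\alpha_n^2.$$

Divide by $\alpha_n$ and sum by parts. Since $\mathbb E\|e_k\|^2(1/\alpha_k-1/\alpha_{k-1})=O(1/k)$,

$$\sum_{k\le n}\mathbb E\|Re_k\|=O(n^{1-\gamma}). \tag{4.5}$$

In particular, $Re_n$ is negligible.

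For $k\le n$, we have $\|Re_n\|\le\|Re_k\|+\sum_{j=k}^{n-1}\|\Delta_j\|$ and $\mathbb E(\|v_k\|\mid\mathcal F_{k-1})\le K$. Therefore

$$\mathbb E(\|Re_n\|\|v_k\|)\le K\bigl(\mathbb E\|Re_k\|+(n-k)\alpha_k\bigr).$$

By Lemma 3.2 and (3.3), $\|\Delta_n\|\le K(\theta^n+\sum_{k\le n}\theta^{n-k}\alpha_k\|v_k\|)$. Also $\alpha_k/\alpha_n\le1+n-k$ and $\sum_j(1+j)^2\theta^j<\infty$. Together with (4.5), these bounds give

$$\sum_{k\le n}\alpha_k^{-1}\mathbb E(\|Re_k\|\|\Delta_k\|)=O(n^{1-\gamma}). \tag{4.6}$$

We now turn to $Pe_n$. Put $\nu_{n,i}=\mu_n1_{\{i=i_n\}}-\alpha_n\lambda_i$ and $E_n=(\alpha_n+d_n)\|e_n\|^2+\alpha_nd_n$, so that $\mathbb EE_n=O(\alpha_n^2)$. Almost surely, for large $n$, the projection $P_C$ is inactive and no constraint outside $I_0$ is violated. For such $n$,

$$\Delta_n=-\sum_{i\in I_0}\nu_{n,i}(a_i+Q_ie_n)-\alpha_n(Le_n+\zeta_n)+O(E_n). \tag{4.7}$$

Let $\{a_i^*\}$ be the basis of $\Gamma^\perp$ dual to $\{a_i\}$. Pairing (4.7) with $a_i^*$ gives

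$$\nu_{n,i}=-\langle a_i^*,\Delta_n+\alpha_n\zeta_n\rangle+O\bigl((\alpha_n+d_n)\|e_n\|+\alpha_nd_n\bigr).$$

Put $B(x,x')=\sum_i\langle a_i^*,x\rangle PQ_ix'$. Applying $P$ to (4.7) and substituting, we obtain

$$P\Delta_n=B(\Delta_n+\alpha_n\zeta_n,e_n)-\alpha_nP(Le_n+\zeta_n)+O(E_n).$$

With $\pi_n=Pe_n-B(e_n,e_n)$, this reads

$$P(Le_n+\zeta_n)=\frac{\pi_n-\pi_{n+1}}{\alpha_n}+B(\zeta_n,e_n)-\frac{B(Re_n,\Delta_n)}{\alpha_n}+O\Bigl(\frac{E_n+\|\Delta_n\|^2}{\alpha_n}\Bigr).$$

Each term on the right is negligible. For the first, summation by parts and $\mathbb E\|\pi_n\|=O(\sqrt{\alpha_n})$ bound the expected norm of the partial sums by $O(n^{\gamma/2})$. The second is a martingale difference tending to zero in $L^2$. The third is covered by (4.6), and the bound on the fourth has mean $O(\alpha_n)$.

The sequences $\zeta_n-\varepsilon_n(w)$ and $Re_n$ are negligible as well. Hence $PLPe_n+P\varepsilon_n(w)$ is negligible, and so is $e_n-\Phi(\varepsilon_n(w))$. □

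## 5 General quasinonexpansive mappings

We now drop (G). Let $F\subset C$ be any nonempty closed convex set. Consider Borel mappings $T:C\to H$ that satisfy, for a fixed $\sigma\in(0,1)$,

$$\|Tx-z\|^2\le\|x-z\|^2-\sigma\,d(x,F)^2\qquad(x\in C,\ z\in F). \tag{5.1}$$

This is a quantitative form of the hypotheses of [1, Theorem 4.3]. By the arguments for (2.3) and (3.4), it covers relaxed subgradient projections for $F=\{g\le0\}$ whenever $g$ is convex, bounded on bounded sets and negative somewhere. The largest eigenvalue of an affine symmetric matrix function is an example of such a $g$, provided it takes a negative value.

**Theorem 5.1** *In Problem* 4.1, *let $F\subset C$, and let the mappings $T_{n,j}$ satisfy* (5.1). *Let $k_n\le\sqrt n$ be positive integers tending to infinity, and put $\alpha_n=1/(n\sqrt{k_n})$. Starting from $x_1\in C$, define $v_n$ by* (4.1) *with $r=1$ and $u_n=x_n$, and let*

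$$x_{n,0}=x_n,\qquad x_{n,j+1}=P_C(T_{n,j}x_{n,j}-\alpha_nv_n)\quad(0\le j<k_n),\qquad x_{n+1}=x_{n,k_n}.$$

*Then $n\,\mathbb E\|x_{n+1}-z_n\|^2\to0$.*

*Proof* Put $\tau_n=k_n\alpha_n$. Then $\tau_n\le n^{-3/4}$, $n\tau_n\to\infty$ and $n\alpha_n\to0$. Inequalities (4.2) and (4.3) remain valid, so $\|v_n\|_2+\|\zeta_n\|_2=O(1)$ and $\|h_n\|_2=O(n^{-1/2})$.

By (5.1), $d_n=d(x_n,F)$ satisfies $d_{n+1}\le\sqrt{1-\sigma}\,d_n+\tau_n\|v_n\|$. Comparison with $P_Fx_n$ gives

$$\|T_{n,j}x_{n,j}-x_n\|\le t_n:=2d_n+\tau_n\|v_n\|,\qquad\|t_n\|_2=O(n^{-3/4}).$$

Let $y$ be $\mathcal F_{n-1}$-measurable with $\|y\|_2\le K$. Put $z=z(y)$ and $\nu=Az+y$. In each inner step, use (5.1), (2.1) and $2\alpha_n\|\nu\|d-\sigma d^2\le\alpha_n^2\|\nu\|^2/\sigma$. Summing over $j$, we obtain

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\tau_n\langle v_n-\nu,x_n-z\rangle+2\tau_nt_n\|v_n-\nu\|+\tau_n\alpha_n\bigl(\|v_n\|^2+\|\nu\|^2/\sigma\bigr).$$

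Here $v_n-\nu=(Ax_n-Az)+(h_{n-1}-y)+\zeta_n$. Taking expectations and using Young's inequality gives

$$\|x_{n+1}-z\|_2^2\le(1-\kappa\tau_n)\|x_n-z\|_2^2+K\tau_n\bigl(\|h_{n-1}-y\|_2^2+n^{-3/4}\|\zeta_n\|_2+n^{-3/2}+\alpha_n\bigr). \tag{5.2}$$

With $y=0$, Lemma 2.3 gives $\|x_n-w\|_2^2=O(n^{-3/4})$. Hence $\|\zeta_n\|_2=O(n^{-3/8})$, and (4.3) gives $\|h_n-\omega_n\|_2=o(n^{-1/2})$. The last three terms in the bracket of (5.2) are therefore $o(1/n)$. A second application with $y=0$ gives $\|x_n-w\|_2^2=O(1/n)$.

Fix $\epsilon\in(0,1/2)$ and put $a=\lfloor(1-\epsilon)n\rfloor$. Apply (5.2) at the steps $a<k\le n$ with $y=\omega_a$. For large $n$, the bracket is at most $K\epsilon/n$ at all these steps, with $K$ independent of $\epsilon$. Moreover, $\sum_{a<k\le n}\tau_k\to\infty$ and $\|x_{a+1}-z_a\|_2^2=O(1/n)$. Thus $\limsup_nn\|x_{n+1}-z_a\|_2^2\le K\epsilon$. By (2.1), also $\limsup_nn\|z_a-z_n\|_2^2\le K\epsilon$. Letting $\epsilon\to0$ proves the theorem. □

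We close with two examples. The first shows that (5.1) alone does not give the conclusions of Theorems 3.1, 4.3 and 4.4, even for a disc and without noise.

**Example 5.2** Let $H=\mathbb C$, $F=\{x:|x|\le1\}$ and $Ax=x-2$, so that $w=1$. Put $Sx=x$ on $F$, and

$$Sx=\frac x{|x|}\exp\Bigl(\frac{\mathrm i}2\sqrt{d^3/|x|}\Bigr)\qquad\text{if }d=|x|-1>0.$$

Then $S$ is continuous and satisfies (5.1) on $H$ with $\sigma=3/4$. For $S_n=S$ and $\alpha_n=n^{-\gamma}$, $0<\gamma<1$, every sequence (1.1) satisfies $(x_n-w)/\sqrt{\alpha_n}\to\mathrm i/4$. Thus neither the iterates nor their averages have error $O(n^{-1/2})$.

*Proof* For $x\notin F$, we have $|x-Sx|^2\le d^2+d^3/4$, so $|x-Sx|\le d+d^2/8$. For $z\in F$, it follows that

$$|x-z|^2-|Sx-z|^2\ge|x|^2-1-2|x-Sx|\ge3d^2/4.$$

In particular, $d\le|x-Sx|\le2d$. So [1, Theorem 4.3] applies, and $x_n\to1$.

The sequence cannot eventually stay in $F$, since it would then converge to $2$. If $n$ is large and $Sx_n=e^{\mathrm i\phi_n}$ with $\phi_n$ small, then $|x_{n+1}|=1+(1+o(1))\alpha_n>1$. Hence $Sx_n$ eventually stays on the circle, and

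$$\phi_{n+1}=\bigl(1-(2+o(1))\alpha_n\bigr)\phi_n+\bigl(\tfrac12+o(1)\bigr)\alpha_n^{3/2}.$$

Since $\alpha_n/\alpha_{n+1}=1+o(\alpha_n)$, this gives $\phi_n/\sqrt{\alpha_n}\to1/4$, and the claim follows. □

The second example shows that the constant rank condition cannot be deleted from Theorem 4.3.

**Example 5.3** In $\mathbb R^2$, let $g_1(s,t)=t+s^2$, $g_2(s,t)=2t$ and $A(x,\xi)=x-(\xi,1)$, where $\xi=\pm1$ with equal probabilities. Then $w=0$, and all of (G) holds except the rank condition. Run (3.1), (4.1) with $r=1$, $\beta_n=0$ and a most violated constraint at each step. The first coordinate of $\sqrt n\,x_n$ has the limit law $\mathcal N(0,1)$, whereas that of $\sqrt n\,z_n$ has the limit law $\mathcal N(0,1/9)$.

*Proof* Since $F=\{g_1\le0\}$, the claim about $z_n$ follows from Proposition 4.2(ii), applied with $g_1$ alone and $L=\operatorname{diag}(3,1)$.

Write $x_n=(s_n,t_n)$, and let $\bar\xi_n$ be the sample mean. Then $v_n=u_n-(\bar\xi_{n-1},1)$ for $n\ge2$. We argue almost surely and for large $n$. By Lemma 4.5, $x_n\to0$. Neither subgradient projection increases $|s|$ near $0$, so

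$$|s_{n+1}|\le(1-\alpha_n)|s_n|+\alpha_n|\bar\xi_{n-1}|.$$

Since $\bar\xi_n=O(n^{-b})$ for every $b<1/2$, Lemma 2.3 gives $s_n^2=o(\alpha_n)$.

If $t_n\le s_n^2$, the projection lowers $t_n$ by at most $2s_n^2$, and so $t_{n+1}\ge t_n+\alpha_n/2$. This cannot happen for all large $n$. Once $t_n>s_n^2$, the constraint $g_2$ is selected, $u_n=(s_n,0)$, and $t_{n+1}=\alpha_n>s_{n+1}^2$. From then on only $g_2$ is used, and

$$s_{n+1}=(1-\alpha_n)s_n+\alpha_n\bar\xi_{n-1}.$$

The process for the single constraint $g_2$ eventually obeys the same recursion. Two solutions of this recursion differ by a quantity that decays faster than any power of $n$. Theorem 4.3 for that single constraint therefore gives the limit law $\mathcal N(0,1)$. □
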